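# A short proof of the benefits of score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits an unnormalized density without evaluating its normalizing constant. For densities whose logarithm is a polynomial of fixed degree, Pabbaraju, Rohatgi, Sevekari, Lee, Moitra and Risteski (2023) showed that this gives a provable advantage: (1) approximating the likelihood or its gradient is NP-hard; (2) maximum likelihood has polynomial asymptotic sample complexity; (3) so does score matching, which only requires solving a linear system. We give short proofs of all three statements at full strength. The two statistical results follow from an explicit formula for the coefficients of a polynomial, obtained by integrating Taylor's formula by parts. The argument uses no localization, orthogonal polynomials or Poincaré inequality. The hardness result follows from a volume estimate and the self-reducibility of SAT.

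## 1 Introduction

An energy-based model specifies a density up to a normalizing constant, the partition function. The maximum likelihood estimator (MLE) is the statistical benchmark for fitting such a model, but its objective contains this constant. Score matching (Hyvärinen, 2005) fits the gradient of the log-density instead, so the constant drops out. The price can be a large loss of statistical efficiency (Koehler et al., 2022).

Pabbaraju et al. (2023) found a natural family in which the computational gain is provable and the statistical loss is only polynomial. For an odd positive integer $d$ and a bound $B\ge1$, their family $\mathcal P_{n,d,B}$ consists of the densities
$$p_\theta(x)=\frac{h(x)\exp\langle\theta,T(x)\rangle}{Z_\theta},\qquad x\in\mathbb R^n,$$
with the following ingredients.

1. The vector $T(x)\in\mathbb R^{M-1}$ lists the monomials of degrees $1,\dots,d$, where $M=\binom{n+d}{d}$.
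2. The base measure is $h(x)=\exp(-\sum_i x_i^{d+1})$.
3. The parameter belongs to $\Theta_B=\{\theta:\|\theta\|_\infty\le B\}$.

Write $\hat{\mathbb E}$ for the average over $N$ samples. The estimators $\hat\theta_{\rm MLE}$ and $\hat\theta_{\rm SM}$ respectively maximize and minimize, over $\eta\in\mathbb R^{M-1}$, the functions
$$L_{\rm MLE}(\eta)=\hat{\mathbb E}\log p_\eta,\qquad 
L_{\rm SM}(\eta)=\hat{\mathbb E}\Big[\Delta_x\log p_\eta+\tfrac12\|\nabla_x\log p_\eta\|_2^2\Big].$$
The second function is a convex quadratic that does not involve $Z_\eta$. Minimizing it amounts to solving a linear system in $M-1$ unknowns.

The separation proved by Pabbaraju et al. consists of three theorems, and we reprove each of them.

**Theorem 1.1 (Informal, computational lower bound).** *Let $d=7$ and $B\ge n^2$. If $\mathsf{RP}\ne\mathsf{NP}$, then neither $L_{\rm MLE}$ nor $\nabla L_{\rm MLE}$ can be approximated on $\Theta_B$ in polynomial time. Approximate sampling from $\mathcal P_{n,d,B}$ is also intractable.*

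We keep the original encoding of clauses by polynomials, but we do not force the distribution to concentrate near the Boolean cube. Every point of low energy already rounds to a satisfying assignment. It therefore suffices to show that one small box outweighs all the points of high energy.

**Theorem 1.2 (Informal, efficiency of MLE).** *Given $N$ independent samples from $p_\theta\in\mathcal P_{n,d,B}$, with $N$ sufficiently large, we have $\|\hat\theta_{\rm MLE}-\theta\|_2^2\le (nB)^{O(d^3)}/N$ with probability at least $0.99$.*

The difficulty is to show that a polynomial $f=\sum a_\alpha x^\alpha$ with a large coefficient cannot be small in $L^2(p_\theta)$. We write down polynomials $g_\alpha$, independent of $f$, such that
$$a_\alpha=\mathbb E_{p_\theta}[f g_\alpha],$$
and apply Cauchy–Schwarz.

**Theorem 1.3 (Informal, efficiency of SM).** *Under the same assumptions, $\|\hat\theta_{\rm SM}-\theta\|_2^2\le (nB)^{O(d^3)}/N$ with probability at least $0.99$.*

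Here we apply the same inequality to the partial derivatives of $f$. This bounds the expected Hessian of $L_{\rm SM}$ from below, and the central limit theorem finishes the proof.

### 1.1 Discussion and related work

**The original proof:** Pabbaraju et al. also reduce Theorem 1.2 to a lower bound on the variance of a polynomial. They bound moments by a dyadic decomposition, truncate the distribution, and select a small box on which the density is nearly constant. They then expand in Legendre polynomials on that box and convert back to monomials. Lemmas 4.2 and 4.3 replace all of these steps. For Theorem 1.3 they bound a restricted Poincaré constant and invoke a comparison theorem of Koehler et al. (2022). We need neither, although we keep their elementary comparison between the coefficients of $f$ and those of $\nabla f$.

Their hardness proof uses a second polynomial that confines the distribution near $\{-1,1\}^n$, estimates for the resulting double-well integrals, and the Valiant–Vazirani theorem. We remove these three ingredients. The clause polynomial and the idea of reading an assignment from the signs of the mean are theirs.

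**Score matching:** The quadratic form of the loss and the resulting limit theorem are standard (Hyvärinen, 2007; Forbes and Lauritzen, 2015). The closest later work we know is by Smedira et al. (2026), who already avoid Poincaré constants by studying the curvature of the loss directly. They prove finite-sample bounds for a constrained estimator under a general tail condition. These bounds cover the coefficients of monomials with maximal support, and all coefficients in multilinear models. Their curvature estimate uses truncation, conditioning, comparison with a uniform distribution on a small box, and a determinant bound. Ours is specific to $\mathcal P_{n,d,B}$, but it treats every coefficient and needs none of these steps. Iwasaki et al. (2026) use integration by parts to relate the moments of polynomial exponential families, in the context of filtering.

**Variance bounds and averaged Taylor polynomials:** Integration by parts followed by Cauchy–Schwarz is the mechanism behind the Cramér–Rao and Bhattacharyya bounds for location families. Afendras et al. (2011) give higher-order variance bounds of this kind for the Pearson family. Glazer and Mikulincer (2021) bound variances of polynomials in terms of their coefficients, in particular for product measures. Our formula for $a_\alpha$ comes from Sobolev's averaged Taylor polynomial, a familiar tool in finite element theory (Dupont and Scott, 1980). Our observation is that the density $p_\theta$ can itself serve as the averaging weight. Every function in the argument is then a polynomial, and can be bounded by summing its coefficients.

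## 2 Preliminaries

Fix $\theta\in\Theta_B$, and write $p=p_\theta$ and $\mathbb E=\mathbb E_{x\sim p}$. Set
$$q=\langle\theta,T\rangle,\qquad V=\sum_i x_i^{d+1}-q,\qquad R=BM.$$
Thus $p\propto e^{-V}$ and $R\ge M\ge\max(n,d)+1\ge2$.

Our statistical bounds have the form $R^{O(d^2)}$. When $nB\ge2$ we have $R\le B(n+1)^d\le(nB)^{3d}$, so they imply the original bounds $(nB)^{O(d^3)}$. As in the original statements, the base $nB$ must be read as $2$ when it is smaller than $2$.

**Polynomial notation:** We use multi-indices $\alpha,\beta\in\mathbb N^n$. For $g=\sum a_\alpha x^\alpha$, let
$$\|g\|_1=\sum|a_\alpha|,\qquad \|g\|_{\rm mon}^2=\sum a_\alpha^2,\qquad \|g\|_{L^2(p)}^2=\mathbb E g^2.$$
The first norm satisfies $\|fg\|_1\le\|f\|_1\|g\|_1$ and $\|\partial_i g\|_1\le(\deg g)\|g\|_1$. In particular, $\|\partial_iq\|_1\le dR$ and $\|\partial_iV\|_1\le d+1+dR\le R^2$.

**Integration by parts:** Since $d+1$ is even and $\deg q\le d$, the density $p$ decays faster than any power of $\|x\|_2$. Hence $\int\partial_i(gp)=0$ for every polynomial $g$. This is Stein's identity:
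$$\mathbb E[g\,\partial_iV]=\mathbb E[\partial_i g].\tag{1}$$
Define $D_ig=g\,\partial_iV-\partial_ig$ and $D^\alpha=D_1^{\alpha_1}\cdots D_n^{\alpha_n}$. Applying (1) to a product of polynomials $fg$ gives $\mathbb E[(\partial_if)g]=\mathbb E[fD_ig]$. By iteration,
$$\mathbb E[(\partial^\alpha f)\,g]=\mathbb E[f\,D^\alpha g].\tag{2}$$
If $\deg g\le d(d+1)$, then $\deg g\le R^2$, and so
$$\deg D_ig\le\deg g+d,\qquad \|D_ig\|_1\le 2R^2\|g\|_1\le R^3\|g\|_1.\tag{3}$$

**Statistical efficiency of MLE:** The Fisher information is $\mathcal I(\theta)=\operatorname{Cov}_{p}(T)$. We use the following textbook fact (van der Vaart, 1998, Theorem 4.6). If $\theta$ is interior to the natural parameter space, which here is all of $\mathbb R^{M-1}$, and $\mathcal I(\theta)$ is nonsingular, then the MLE exists with probability tending to one and
$$\sqrt N(\hat\theta_{\rm MLE}-\theta)\to\mathcal N(0,\mathcal I(\theta)^{-1})\quad\text{in distribution}.\tag{4}$$

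**From covariance to error:** Suppose that $\sqrt N(\hat\theta-\theta)\to\mathcal N(0,\Gamma)$ and $\operatorname{Tr}\Gamma\le t$, where $t>0$. Markov's inequality for the limiting distribution gives $\limsup_N\Pr[N\|\hat\theta-\theta\|_2^2\ge200t]\le1/200$. Thus, for all sufficiently large $N$,
$$\Pr\big[\|\hat\theta-\theta\|_2^2\le200t/N\big]\ge0.99.\tag{5}$$

## 3 Hardness of Implementing Optimization Oracles for $\mathcal P_{n,7,n^2}$

This section proves Theorem 1.1 by reduction from 3-SAT. Throughout, $d=7$ and $B\ge n^2$. The original statements assume $B\ge Cn^2$, or $B\ge Cn^2\log n$ for the gradient. They allow errors $n\log1.16$, $1/20$ and $1/3$ for the value, the gradient and sampling, respectively. The statements below imply them.

An approximation algorithm may be randomized, with success probability $2/3$. Coordinatewise medians of repeated runs make its failure probability exponentially small, so we describe the reductions as if every answer were accurate. They then give $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ (Ko, 1982).

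Identify True with $1$ and False with $-1$. A literal is then a linear function $\ell(x)=\pm x_i$.

**Definition 3.1.** Let $m\ge4^6$ be an integer, and put $n=m^4$ and $\gamma=m^6=n^{3/2}$. Let $\mathcal C$ be a CNF formula with at most $m$ clauses, each with at most three literals. Its variables are among $x_1,\dots,x_n$, and not all of these need occur. Define
$$H(x)=\sum_{C\in\mathcal C}\ \prod_{\ell\in C}\big(2-2\ell(x)\big)^2,\qquad W=\int_{\mathbb R^n} h\,e^{-\gamma H}.$$
Let $\theta(\mathcal C)$ be the vector of nonconstant coefficients of $-\gamma H$.

We have $\deg H\le6$ and $\|\gamma H\|_1\le4^6m^7\le n^2$. So $\theta=\theta(\mathcal C)$ is an integer vector in $\Theta_B$, computable in time $\operatorname{poly}(m)$. Moreover,
$$p_\theta=h\,e^{-\gamma H}/W,\qquad \log Z_\theta=\log W+\gamma H(0).$$
A clause whose literals are all at most $1/2$ contributes at least $1$ to $H$. Therefore
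$$H(x)<1\ \Longrightarrow\ \text{every clause contains a literal with }\ell(x)>1/2.\tag{6}$$
In that case $\operatorname{sign}(x)$ satisfies $\mathcal C$, where $\operatorname{sign}(0)=1$. It still does so after any variables with $|x_i|\le1/2$ are reassigned.

**Lemma 3.2.** *The following hold once $m$ exceeds an absolute constant.*

*(a) If $\mathcal C$ is unsatisfiable, then $\log W\le-3\gamma/4$.*

*(b) If $\mathcal C$ is satisfiable, then $\log W\ge-\gamma/4$, and $\mathbb E[(1+|x_i|)\mathbf 1_{H\ge1}]\le1/10$ for every $i$.*

*Proof.* Let $c=\int_{\mathbb R}(1+|t|)e^{-t^8}dt$. Since $\gamma=n^{3/2}$, for large $m$ we have
$$\int_{H\ge1}(1+|x_i|)\,h\,e^{-\gamma H}\le c^ne^{-\gamma}\le e^{-3\gamma/4}.\tag{7}$$
If $\mathcal C$ is unsatisfiable, then $H\ge1$ everywhere by (6), and (a) follows.

Now suppose that $v\in\{-1,1\}^n$ satisfies $\mathcal C$. Consider the box on which $1-1/n\le v_jx_j\le1$ for all $j$. There $h\ge e^{-n}$, and each clause contributes at most $(2/n)^2\,4^4$ to $H$. Thus $\gamma H\le1024/m\le1$ on the box, and for large $m$,
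$$W\ge n^{-n}e^{-n-1}\ge e^{-\gamma/4}.$$
Dividing (7) by $W$ bounds the expectation in (b) by $e^{-\gamma/2}\le1/10$. ∎

In each reduction, we take $m$ to be the number of clauses plus the number of variables of the input formula, increased to the required constant if necessary.

### 3.1 Hardness of approximating $\log Z_\theta$

**Theorem 3.3.** *If a $\operatorname{poly}(n)$-time algorithm approximates $\log Z_\theta$ within additive error $n$ for every $\theta\in\Theta_B$, then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Run it on $\theta(\mathcal C)$ and subtract $\gamma H(0)$. This estimates $\log W$ within $n<\gamma/4$. By Lemma 3.2, the estimate exceeds $-\gamma/2$ exactly when $\mathcal C$ is satisfiable. ∎

### 3.2 Hardness of approximating $\nabla_\theta\log Z_\theta$

**Theorem 3.4.** *If a $\operatorname{poly}(n)$-time algorithm approximates $\nabla_\theta\log Z_\theta$ within $\ell_\infty$ error $1/3$ for every $\theta\in\Theta_B$, then $\mathsf{NP}=\mathsf{RP}$.*

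*Proof.* Since $\nabla_\theta\log Z_\theta=\mathbb E T$, running the algorithm on $\theta(\mathcal C)$ estimates $\mathbb E x_i$ within $1/3$. We claim that if $\mathcal C$ is satisfiable, then it remains so when $x_i$ is fixed to the sign of this estimate.

There is nothing to prove unless all satisfying assignments give $x_i$ the same value $s$. In that case $H(x)<1$ implies $sx_i>1/2$, since otherwise rounding by (6) would produce a satisfying assignment with value $-s$. Hence, pointwise,
$$sx_i\ge\tfrac12-(1+|x_i|)\mathbf 1_{H\ge1}.$$
Lemma 3.2 gives $\mathbb E[sx_i]\ge2/5>1/3$, so the estimate has sign $s$. This proves the claim.

Fix the variables of the input formula one at a time in this way, recording each choice as a unit clause. The number of clauses never exceeds $m$. The final assignment satisfies the input formula if and only if that formula is satisfiable. ∎

**Corollary 3.5.** *Suppose that a $\operatorname{poly}(n,N)$-time algorithm, given any $\theta\in\Theta_B$ and any $N$ sample points, approximates $L_{\rm MLE}(\theta)$ within $n$. Then $\mathsf{NP}=\mathsf{RP}$. The same holds for approximating $\nabla L_{\rm MLE}(\theta)$ within $\ell_\infty$ error $1/3$.*

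*Proof.* When all the sample points are $0$, we have $L_{\rm MLE}(\theta)=-\log Z_\theta$. ∎

### 3.3 Hardness of approximate sampling

**Theorem 3.6.** *If a $\operatorname{poly}(n)$-time algorithm samples within total variation distance $1/2$ of $p_\theta$ for every $\theta\in\Theta_B$, then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Run it on $\theta(\mathcal C)$, and accept if the signs of its output satisfy $\mathcal C$. An unsatisfiable formula is never accepted. By (6) and Lemma 3.2, a satisfiable one is accepted with probability at least $9/10-1/2=2/5$. ∎

## 4 Statistical Efficiency of Maximum Likelihood

We return to arbitrary odd $d$ and $B\ge1$. The formal version of Theorem 1.2 is the following.

**Theorem 4.1.** *Every $\theta\in\Theta_B$ satisfies*
$$\lambda_{\min}(\mathcal I(\theta))\ge R^{-21d^2}.$$
*Consequently $\sqrt N(\hat\theta_{\rm MLE}-\theta)\to\mathcal N(0,\Gamma_{\rm MLE})$ with $\|\Gamma_{\rm MLE}\|_{\rm op}\le R^{21d^2}$. For all sufficiently large $N$, we have $\|\hat\theta_{\rm MLE}-\theta\|_2^2\le200R^{22d^2}/N$ with probability at least $0.99$.*

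The proof compares the $L^2(p)$ norm of a polynomial with its coefficients, in both directions. For the upper bound, we use (1) to express a high moment through lower ones.

**Lemma 4.2.** *Let $k$ be an integer with $d\le k\le d(d+1)$. Every polynomial $g$ of degree at most $k$ satisfies $\|g\|_{L^2(p)}\le R^{3k}\|g\|_1$.*

*Proof.* Let $\mu=\max_j(\mathbb E x_j^{2k})^{1/(2k)}$, and let $i$ attain the maximum. By Hölder's inequality, $\mathbb E|x^\alpha|\le\mu^{|\alpha|}$ whenever $|\alpha|\le2k$. If $\mu\ge1$, applying (1) to $x_i^{2k-d}$ gives
$$(d+1)\mu^{2k}=\mathbb E\big[(2k-d)x_i^{2k-d-1}+x_i^{2k-d}\,\partial_iq\big]\le(2k+dR)\,\mu^{2k-1},$$
because the polynomial in brackets has degree at most $2k-1$. So in every case $\mu\le2k+R\le2R(R-1)+R\le R^3$. Each monomial of degree at most $k$ therefore has $L^2(p)$ norm at most $R^{3k}$, and the triangle inequality completes the proof. ∎

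The lower bound follows from the upper bound by duality. This is the main step.

**Lemma 4.3.** *Every polynomial $f$ of degree at most $d$ satisfies $\|f\|_{\rm mon}^2\le R^{21d^2}\,\mathbb E f^2$.*

*Proof.* Write $f=\sum a_\alpha x^\alpha$. Expand $\partial^\alpha f$ about an arbitrary point $x$ and evaluate at the origin:
$$\alpha!\,a_\alpha=\partial^\alpha f(0)=\sum_{|\beta|\le d-|\alpha|}\partial^{\alpha+\beta}f(x)\,\frac{(-x)^\beta}{\beta!}.$$
Take the expectation over $x\sim p$, and use (2) to move the derivatives off $f$. The result is
$$a_\alpha=\mathbb E[f g_\alpha],\qquad\text{where}\qquad g_\alpha=\sum_{|\beta|\le d-|\alpha|}\frac{D^{\alpha+\beta}\big[(-x)^\beta\big]}{\alpha!\,\beta!}.$$
The sum has at most $M\le R$ terms. Each is obtained from a monomial of degree at most $d$ by applying at most $d$ of the operators $D_i$. By (3), $\deg g_\alpha\le d(d+1)$ and $\|g_\alpha\|_1\le R^{3d+1}$. Lemma 4.2 now gives
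$$\|g_\alpha\|_{L^2(p)}\le R^{3d(d+1)+3d+1}\le R^{10d^2}.$$
By Cauchy–Schwarz, $a_\alpha^2\le R^{20d^2}\mathbb E f^2$. Sum over the $M\le R$ indices $\alpha$. ∎

**Proof of Theorem 4.1.** For $w\in\mathbb R^{M-1}$, apply Lemma 4.3 to $f=\langle w,T-\mathbb E T\rangle$. Its nonconstant coefficients are the entries of $w$, so
$$w^\top\mathcal I(\theta)w=\mathbb E f^2\ge R^{-21d^2}\|w\|_2^2.$$
The other claims follow from (4) and (5), since $\operatorname{Tr}\mathcal I(\theta)^{-1}\le MR^{21d^2}\le R^{22d^2}$. ∎

## 5 Statistical Efficiency of Score Matching

To prove Theorem 1.3, we expand the loss about the true parameter. Define a matrix $G(x)$ and a vector $\xi(x)$, indexed by the monomials in $T$, by
$$G_{\alpha\beta}=\langle\nabla x^\alpha,\nabla x^\beta\rangle,\qquad 
\xi_\alpha=\langle\nabla V,\nabla x^\alpha\rangle-\Delta x^\alpha=\sum_iD_i\partial_ix^\alpha.$$
For $f=\langle w,T\rangle$ we have $\nabla_x\log p_{\theta+w}=\nabla f-\nabla V$. Hence
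$$L_{\rm SM}(\theta+w)-L_{\rm SM}(\theta)
=\hat{\mathbb E}\Big[\Delta f-\langle\nabla V,\nabla f\rangle+\tfrac12\|\nabla f\|_2^2\Big]
=\tfrac12w^\top(\hat{\mathbb E}G)w-\langle w,\hat{\mathbb E}\xi\rangle.$$
Whenever $\hat{\mathbb E}G$ is positive definite, the minimizer is unique and
$$\hat\theta_{\rm SM}-\theta=(\hat{\mathbb E}G)^{-1}\,\hat{\mathbb E}\xi.\tag{8}$$
The two lemmas of Section 4 control the two factors.

**Lemma 5.1.** *Let $A=\mathbb E G$. Then $\lambda_{\min}(A)\ge R^{-21d^2}$. Moreover, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2\le R^{23d}$.*

*Proof.* Let $f=\langle w,T\rangle$. Applying Lemma 4.3 to each $\partial_if$ gives
$$R^{21d^2}\,w^\top Aw=R^{21d^2}\sum_i\mathbb E(\partial_if)^2\ge\sum_i\|\partial_if\|_{\rm mon}^2=\sum_\alpha w_\alpha^2\sum_i\alpha_i^2\ge\|w\|_2^2.$$
Identity (1) says that $\mathbb E D_ig=0$ for every polynomial $g$, so $\mathbb E\xi=0$. By (3), $\deg\xi_\alpha\le2d$ and $\|\xi_\alpha\|_1\le ndR^3\le R^5$. Lemma 4.2 with $k=2d$ gives $\mathbb E\|\xi\|_2^2\le MR^{12d+10}\le R^{23d}$. ∎

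**Theorem 5.2.** *For every $\theta\in\Theta_B$, the score matching estimator computed from $N$ independent samples of $p_\theta$ satisfies*
$$\sqrt N(\hat\theta_{\rm SM}-\theta)\to\mathcal N(0,\Gamma),\qquad\text{where}\qquad\|\Gamma\|_{\rm op}\le\operatorname{Tr}\Gamma\le R^{65d^2}.$$
*For all sufficiently large $N$, we have $\|\hat\theta_{\rm SM}-\theta\|_2^2\le200R^{65d^2}/N$ with probability at least $0.99$.*

*Proof.* By the law of large numbers, $\hat{\mathbb E}G$ converges to the positive definite matrix $A$. By the central limit theorem, $\sqrt N\,\hat{\mathbb E}\xi\to\mathcal N(0,\mathbb E[\xi\xi^\top])$. Equation (8) and Slutsky's lemma give the stated limit with $\Gamma=A^{-1}\mathbb E[\xi\xi^\top]A^{-1}$. By Lemma 5.1,
$$\operatorname{Tr}\Gamma=\mathbb E\|A^{-1}\xi\|_2^2\le R^{42d^2+23d}\le R^{65d^2}.$$
The last claim follows from (5). ∎

This completes the proofs of Theorems 1.1–1.3. Replacing the limit theorems by Markov's inequality also shows how large $N$ needs to be.

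**Corollary 5.3.** *Let $0<\delta<1$ and $N\ge8R^{60d^2}/\delta$. With probability at least $1-\delta$,*
$$\|\hat\theta_{\rm SM}-\theta\|_2^2\le\frac{8R^{65d^2}}{\delta N}.$$

*Proof.* Each entry of $G$ has degree at most $2d$ and satisfies $\|G_{\alpha\beta}\|_1=\sum_i\alpha_i\beta_i\le R^2$. By independence and Lemma 4.2,
$$\mathbb E\|\hat{\mathbb E}G-A\|_F^2\le M^2R^{12d+4}/N\le R^{18d}/N.$$
By Lemma 5.1, $\mathbb E\|\hat{\mathbb E}\xi\|_2^2\le R^{23d}/N$. Markov's inequality shows that each of the bounds
$$\|\hat{\mathbb E}G-A\|_F\le\tfrac12R^{-21d^2},\qquad\|\hat{\mathbb E}\xi\|_2^2\le\frac{2R^{23d}}{\delta N}$$
fails with probability at most $\delta/2$. When both hold, $\lambda_{\min}(\hat{\mathbb E}G)\ge\frac12R^{-21d^2}$, and (8) gives the claim. ∎

## 6 Conclusion

Integration by parts, which makes the score matching loss computable, also proves its statistical efficiency on $\mathcal P_{n,d,B}$. It bounds the moments, and together with Taylor's formula it recovers the coefficients of a polynomial as inner products in $L^2(p_\theta)$. The hardness of the likelihood needs only a rounding rule and the volume of one box.

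We have not optimized the constants in the exponents. Our bounds for both estimators are upper bounds, so they leave open the exact worst-case ratio between their asymptotic variances.
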